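# On Compactly Supported Multiwavelets Whose Deconvolution Coefficients Are Asymptotically Independent across Finitely Many Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the empirical coefficients of a multiwavelet deconvolution estimator can be asymptotically independent when the basis is real, orthonormal, compactly supported and in $H^\beta$. The unknown density is bounded, and the characteristic function of the noise is zero-free and asymptotic to a multiple of $\omega^{-\beta}$. Independence refers to finitely many coefficients near a point where the observed density is positive. For any fixed number of consecutive levels, we prove that the detail coefficients can be made asymptotically independent if and only if $\beta$ is an integer. The multiwavelet can then have any prescribed finite smoothness and support in $[-1/2,1/2]$. Its multiplicity is finite, but we give no bound for it. Multiplicity one never suffices, no single basis works for all levels, and the scaling coefficients cannot be included. An explicit example for one level closes the paper.

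## 1. Introduction and Preliminary

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\varepsilon$. The variable $X$ has an unknown density $f_X$, and the noise $\varepsilon$ is independent of $X$ with known density $f_\varepsilon$. Wavelet estimators of $f_X$ are studied in [1, 2], and Zhou [3] extended them to multiwavelets. The limit variance stated in [3] for the integrated squared error adds up contributions of the components, with no covariances between them. This suggests a question: *can the extra components of a multiwavelet be used to remove the correlations between the empirical coefficients?*

Orthonormal wavelets are known to decorrelate approximately, through near orthogonality [4] or decay of the correlations [5]. Exact orthogonality for differential or fractional operators has been obtained with biorthogonal or Riesz bases [6–8], which give up Parseval's identity. In [9], the mass and stiffness matrices are both sparse, but not diagonal.

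For integer $\beta$, we keep orthonormality and compact support and make the limiting covariance exactly diagonal on any prescribed number of consecutive levels. Equivalently, the mass matrix is the identity and the stiffness matrix of $(-1)^\beta d^{2\beta}/dx^{2\beta}$ is diagonal on those levels. We know of no earlier basis with these properties. Raising the multiplicity to shorten supports is an idea found in [10, 11], and Lemma 3 adapts Krieger's marker lemma [12].

We first fix the notation. Write
$$g_{jk}=2^{j/2}g(2^j\cdot-k),\qquad g^{FT}(\omega)=\int g(x)e^{-i\omega x}\,dx .$$
Let $\Phi=[\phi_1,\dots,\phi_r]^T$ generate an orthonormal multiresolution analysis $\{V_j\}$ of multiplicity $r$. Let $\Psi=[\psi_1,\dots,\psi_r]^T$ be an associated orthonormal multiwavelet. Thus the $\phi_{ijk}$ and the $\psi_{ijk}$ are orthonormal bases of $V_j$ and $W_j=V_{j+1}\ominus V_j$, respectively. The orthogonal projection onto $V_j$ is $P_j$.

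For a fixed $\beta>0$, we use the following conditions.

**(C1)** The components of $\Phi$ and $\Psi$ are real, compactly supported and in the Sobolev space $H^\beta(\mathbb R)$.

**(C2)** $f_\varepsilon^{FT}$ has no real zeros, and $\omega^\beta f_\varepsilon^{FT}(\omega)\to\kappa\in\mathbb C\setminus\{0\}$ as $\omega\to+\infty$.

**(C3)** $f_X$ is bounded, and $x_0$ is a point with $f_Y(x_0)>0$.

Gamma noise of shape $\beta$ satisfies (C2), and so does Laplace noise with $\beta=2$. Under (C3), $f_Y=f_X*f_\varepsilon$ is bounded and continuous. Under (C1), every compactly supported element of $V_j$ is a finite combination of the $\phi_{ijk}$.

For real $f,g\in H^\beta$, put
$$a(f,g)=\frac1{2\pi}\int|\omega|^{2\beta}f^{FT}(\omega)\overline{g^{FT}(\omega)}\,d\omega. \tag{1}$$
Then $a(f_{jk},g_{jk})=4^{j\beta}a(f,g)$, and $a(g,g)>0$ for $g\ne0$. If $\beta=m$ is an integer, then $a(f,g)=\int f^{(m)}g^{(m)}$, which vanishes when the supports do not overlap.

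**Definition.** For an integer $L\ge0$, we call $\Psi$ *$L$-white* if
$$a(\psi_i,\psi_{i'dk})=0\qquad\text{for } 0\le d\le L,\ k\in\mathbb Z,\ (i',d,k)\ne(i,0,0). \tag{2}$$

By scaling, this says that distinct wavelets whose levels differ by at most $L$ are $a$-orthogonal.

## 2. Empirical Multiwavelet Coefficients and Some Lemmas

In this section, we identify $a$ as the limiting covariance and prepare four lemmas for Section 3.

Under (C2), $|f_\varepsilon^{FT}(\omega)|\gtrsim(1+|\omega|)^{-\beta}$. For real $g\in H^\beta$, we may therefore define a real function $\mathcal Kg\in L^2$ and an estimator by
$$(\mathcal Kg)^{FT}(\omega)=\frac{g^{FT}(\omega)}{f_\varepsilon^{FT}(-\omega)},\qquad \widehat\theta(g)=\frac1n\sum_{p=1}^n\mathcal Kg(Y_p). \tag{3}$$
Plancherel's formula gives $E\widehat\theta(g)=\langle f_X,g\rangle$. The empirical coefficients of [3] are $\widehat c_{ijk}=\widehat\theta(\phi_{ijk})$ and $\widehat d_{ijk}=\widehat\theta(\psi_{ijk})$.

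The next statement is routine, and we include it to fix the constants.

**Theorem 1.** *Assume (C2) and (C3). Let $j\to\infty$ with $2^j/n\to0$, and put $k_j=\lfloor2^jx_0\rfloor$. The variables*
$$G_n(g)=\sqrt n\,2^{-j\beta}\big(\widehat\theta(g_{jk_j})-\langle f_X,g_{jk_j}\rangle\big),\qquad g\in H^\beta\text{ real},$$
*converge in finite-dimensional distributions, and in covariance, to a centered Gaussian family with covariance $|\kappa|^{-2}f_Y(x_0)\,a(\cdot,\cdot)$.*

*Proof.* Define $v_j$ by $v_j^{FT}(\omega)=2^{-j\beta}g^{FT}(\omega)/f_\varepsilon^{FT}(-2^j\omega)$. By dominated convergence, $v_j\to v$ in $L^2$ for some $v$ with $\|v\|_2^2=|\kappa|^{-2}a(g,g)$.

The variable $G_n(g)$ is a centered and normalized sum of $n$ independent copies of $\xi=2^{j/2}v_j(2^jY-k_j)$. We have $|E\xi|\le2^{-j\beta}\|f_X\|_2\|g\|_2\to0$ and
$$E\xi^2=\int v_j(y)^2f_Y\big(2^{-j}(y+k_j)\big)\,dy\longrightarrow f_Y(x_0)\|v\|_2^2 .$$
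For $\epsilon>0$, convergence in $L^2$ also gives
$$E\xi^2 1_{\{|\xi|>\epsilon\sqrt n\}}\le\|f_Y\|_\infty\int v_j^2\,1_{\{|v_j|>\epsilon\sqrt{n2^{-j}}\}}\longrightarrow0 .$$
Lindeberg's theorem applies. Since $G_n$ is linear in $g$, polarization and the Cramér–Wold device finish the proof. □

Taking $g=\psi_{idk}$ gives the coefficient $\widehat d_{i,\,j+d,\,2^dk_j+k}$. Hence all finite families of these coefficients with $0\le d\le L$ are asymptotically independent exactly when $\Psi$ is $L$-white.

The first lemma is a large-lag expansion of the kind used in [5].

**Lemma 1.** *Let $\beta$ be a noninteger, and let $f,g\in H^\beta$ be real, nonzero and compactly supported. Then $a(f,g(\cdot-x))\ne0$ for all large $x$.*

*Proof.* The function $C(y)=\int f(s+y)g(s)\,ds$ has compact support. It is nonzero, because $C^{FT}=f^{FT}\overline{g^{FT}}$ and both factors vanish only at isolated points.

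Away from the origin, the inverse Fourier transform of $|\omega|^{2\beta}$ is $c_\beta|x|^{-1-2\beta}$, where $c_\beta=-\Gamma(2\beta+1)\sin(\pi\beta)/\pi\neq0$. So, for large $x$,
$$a(f,g(\cdot-x))=c_\beta\int C(y)(x-y)^{-1-2\beta}\,dy .$$
Let $\nu$ be the order of the first nonzero moment of $C$. By the binomial series, the right side is asymptotic to a nonzero multiple of $x^{-1-2\beta-\nu}$. □

We shall modify $\Psi$ by three operations:

- **(O1)** Replace a component by one of its integer translates.
- **(O2)** Multiply $\Psi$ by a constant real orthogonal matrix.
- **(O3)** *Split* a component $\psi_i$: replace it by the two functions $\psi_{i,1,0}$ and $\psi_{i,1,1}$, and append $\psi_i$ to $\Phi$.

**Lemma 2.** *Finitely many of these operations turn a pair satisfying (C1) into an orthonormal multiscaling function $\widetilde\Phi$ and an associated multiwavelet $\widetilde\Psi$ satisfying (C1). For some $K$, we have $V_0\subset\widetilde V_0\subset V_K$, and the components of $\widetilde\Psi$ are finite combinations of the $\psi_{ijk}$ with $0\le j\le K$.*

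*Proof.* Only (O3) needs an argument. Let $E_j$ be the closed span of $\{\psi_{ijk}\}_{k}$, and put $\widetilde V_j=V_j\oplus E_j$. Then $V_j\subset\widetilde V_j\subset V_{j+1}$, so these spaces form a multiresolution analysis generated by the enlarged $\Phi$. Moreover,
$$\widetilde V_1\ominus\widetilde V_0=(W_0\ominus E_0)\oplus E_1 .$$
The integer translates of $\psi_{i,1,0}$ and $\psi_{i,1,1}$ are an orthonormal basis of $E_1$. □

Let $\mathbb T=\mathbb R/\mathbb Z$ and $Tx=2x$. Splitting moves the support of a component to its two preimages under $T$. The next lemma provides a region in which components of nearby levels cannot meet.

Fix $L\ge1$ and put
$$\Pi=\{x\in\mathbb T: T^dx=x\text{ for some }1\le d\le L\}.$$
This set is finite, and $T$ permutes it. A *backward orbit* is a sequence $(x_n)_{n\ge0}$ in $\mathbb T$ with $Tx_{n+1}=x_n$.

**Lemma 3.** *There is an open set $U\subset\mathbb T$ such that:*

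1. *$T^dU\cap U=\emptyset$ for $1\le d\le L$;*
2. *$\overline U\cap T^{-(2L+1)}\Pi=\emptyset$;*
3. *every backward orbit either meets $U$ or satisfies $\operatorname{dist}(x_n,\Pi)\to0$.*

*Proof.* Choose $\eta_0\in(0,1/8)$ so that distinct points of $\Pi$ are more than $3\eta_0$ apart. Put
$$B=\{x:\operatorname{dist}(x,\Pi)\ge\eta_0\},\qquad B'=\{x:\operatorname{dist}(x,\Pi)\ge\eta_0/2\}.$$
By compactness, there is $\gamma>0$ with $\operatorname{dist}(T^dx,x)\ge\gamma$ for $x\in B'$ and $1\le d\le L$.

Remove finitely many irrational points from $\mathbb T$, leaving open arcs shorter than $\min(\gamma,\eta_0/2)$. Give distinct positive integer labels to the arcs that meet $B$, and the label $0$ to the others. Write $c(x)$ for the label of the arc containing $x$. If $c(x)>0$, then $x\in B'$, and none of $Tx,\dots,T^Lx$ lies in the arc of $x$.

Let $U$ consist of the points $x$ for which $c(T^ex)$ is defined for $L+1\le e\le3L+1$ and has a strict maximum at $e=2L+1$. This set is open.

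If $x$ and $T^dx$ both belonged to $U$, with $1\le d\le L$, then each of $c(T^{2L+1}x)$ and $c(T^{2L+1+d}x)$ would exceed the other. This proves (1). Since $T^{2L+1}\overline U\subset B'$, we also get (2).

A backward orbit visits each nonperiodic point at most once, so $c(x_n)$ is defined for all large $n$. Suppose that $x_n\in B$ infinitely often. Then $\ell=\limsup c(x_n)>0$. If $n$ is large and $c(x_n)=\ell$, the labels at the $L$ preceding and the $L$ following times are at most $\ell$ and different from $\ell$. Hence $x_{n+2L+1}\in U$.

Otherwise, for all large $n$, the point $x_n$ is within $\eta_0$ of some $y_n\in\Pi$. The choice of $\eta_0$ forces $Ty_{n+1}=y_n$, so $\operatorname{dist}(x_n,y_n)$ is halved at each step. This proves (3). □

Near $\Pi$, this separation is unavailable, and we cancel the correlations instead. The last lemma does so by using the fact that dilation preserves the $L^2$ norm but enlarges the $a$-norm. To *rotate* two vectors $x,y$ through $\alpha$ means to replace them by $x\cos\alpha+y\sin\alpha$ and $-x\sin\alpha+y\cos\alpha$.

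**Lemma 4.** *Let $w$ be an orthogonal operator on a real Hilbert space $(\mathcal H,[\cdot,\cdot])$, and let $D=\rho w$ with $\rho>1$. Let $g_1,\dots,g_q\in\mathcal H$ with $q\ge2$. Assume that $g_1$ is not in the closed span of $\{w^dg_1:d\ge1\}$. Then finitely many moves, each of which rotates two entries or applies $D$ to one entry, produce $g_1',\dots,g_q'$ with*
$$[g_i',D^dg_{i'}']=0\qquad(1\le i,i'\le q,\ 1\le d\le L). \tag{4}$$

*Proof.* We may also allow $D^{-1}$ on one entry. Indeed, applying $D$ to all the other entries instead changes the final result only by a common power of $D$, which does not affect (4).

*Step 1: a model family.* As in the Wold decomposition, let $h$ be the normalized component of $g_1$ orthogonal to $\{w^dg_1:d\ge1\}$. Then $\{w^dh\}_{d\in\mathbb Z}$ is orthonormal, and $h$ is a limit of vectors $p(w)g_1$ with $p$ a polynomial.

Put $\tau=1/(2qL)$. For $t=(t_{ii'd})$ in the cube $Q=[-\tau,\tau]^{q^2L}$, define
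$$\pi_{i,t}(w)=w^{3Li}+\sum_{i'=1}^q\sum_{d=1}^Lt_{ii'd}\,w^{3Li'+d},\qquad f_i(t)=\pi_{i,t}(w)h .$$
Expand $[f_i(t),w^df_{i'}(t)]$ for $1\le d\le L$. The constant term is zero. The only linear term is $t_{ii'd}$, because a sum of two numbers in $[1,L]$ is not a multiple of $3L$. The quadratic term is at most $qL\tau^2$ in absolute value. Thus
$$\big|[f_i(t),w^df_{i'}(t)]-t_{ii'd}\big|\le\tau/2. \tag{5}$$
Also, $\|w^{-3L}\pi_{1,t}(w)-I\|\le1/2$. So $\pi_{1,t}(w)^{-1}$ is given by a Neumann series that converges uniformly on $Q$.

*Step 2: overwriting an entry.* Call a continuous map $u:Q\to\mathcal H^q$ *attainable* if, for every $\epsilon>0$, there are:

- one finite list of moves, with rotation angles continuous in $t$, which turns $(g_i)$ into $(g_i(t))$;
- constants $c_i>0$ such that $\|c_ig_i(t)-u_i(t)\|<\epsilon$ for all $i$ and $t$.

The constant map $(g_i)$ is attainable, and so is any uniform limit of attainable maps.

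Let $u$ be attainable and $i\ne i'$. Let $p_t(w)=\sum_ep_e(t)w^e$ be a finite sum with continuous real coefficients. We claim that replacing $u_i$ by $p_t(w)u_{i'}$ gives an attainable map.

Start from $(g_l(t))_l$ approximating $u$, and let $\theta>0$ be small. Denote the entries in positions $i$ and $i'$ by $x$ and $y$. First apply $D^{-N}$ to $x$, where $\rho^{-N}\le\theta^2$. Then, for each $e$ in turn, apply $D^e$ to $y$, rotate through $\alpha=\theta\rho^{-e}p_e(t)$, and apply $D^{-e}$ to $y$. The effect of these three steps is
$$(x,y)\longmapsto\big(x\cos\alpha+D^ey\sin\alpha,\ \ y\cos\alpha-D^{-e}x\sin\alpha\big).$$
Throughout, $x=O(\theta)$. So each round adds $\theta p_e(t)w^ey+O(\theta^2)$ to $x$ and changes $y$ by $O(\theta^2)$. At the end, uniformly in $t$,
$$x=\theta\,p_t(w)g_{i'}(t)+O(\theta^2),\qquad y=g_{i'}(t)+O(\theta^2).$$
Take $c_{i'}/\theta$ as the new constant in position $i$. Since $\|p_t(w)\|$ is bounded on $Q$, the claim follows by choosing first the initial accuracy and then $\theta$.

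*Step 3: an exact zero.* We use the claim and uniform limits three times.

1. Overwrite entry 2 by $h$, using entry 1.
2. Overwrite every entry $i\ne2$ by $f_i(t)$, using entry 2.
3. Overwrite entry 2 by $\pi_{2,t}(w)\pi_{1,t}(w)^{-1}f_1(t)=f_2(t)$, using entry 1.

Hence $(f_i(t))$ is attainable. By (5), for small $\epsilon$ the continuous map
$$F(t)=\big(c_ic_{i'}[g_i(t),w^dg_{i'}(t)]\big)_{i,i',d}$$
satisfies $|F(t)-t|_\infty\le\tau$. So $t\mapsto t-F(t)$ maps $Q$ into itself. Brouwer's theorem gives a point $t$ with $F(t)=0$, which is (4). □

## 3. Asymptotic Independence

In this section, we prove the main theorem and then show which extensions of it are impossible.

**Theorem 2.** *Let $\beta>0$, and let $L\ge0$ be an integer. An $L$-white multiwavelet satisfying (C1) exists if and only if $\beta$ is an integer.*

*If $\beta$ is an integer, then every pair satisfying (C1) can be turned, by finitely many operations (O1)–(O3), into a pair whose multiwavelet is $L$-white and supported in $[-1/2,1/2]$.*

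*Proof.* Necessity follows from Lemma 1 with $f=g=\psi_1$.

Let $\beta=m$ be an integer. Pairs satisfying (C1) exist, because Daubechies wavelets have arbitrarily high finite smoothness [13]. We may assume $L\ge1$. Take $U$ from Lemma 3.

*Step 1: choice of neighborhoods.* Put
$$S=\{x\in\mathbb T:T^{L+1}x\in\Pi,\ T^Lx\notin\Pi\},\qquad A=\Pi\cup S .$$
Choose one point in each cycle of $\Pi$, and represent it by a real number $o$. A superscript $\eta$ denotes an open $\eta$-neighborhood.

For small $\eta>0$, the $\eta$-neighborhoods of the points of $A$ are disjoint arcs, $U\cap A^\eta=\emptyset$, and $1/2\notin U\cup A^\eta$. Moreover, for $1\le d\le L$,
$$T^dU\cap A^\eta=T^dA^\eta\cap U=T^dS^\eta\cap A^\eta=T^d\Pi^\eta\cap S^\eta=\emptyset. \tag{6}$$
To see this, it suffices to check the same relations for the compact sets $\overline U$, $\Pi$ and $S$. Those involving $\overline U$ follow from Lemma 3(2), since $1/2$, $A$, $T^dA$ and $T^{-d}A$ all lie in $T^{-(2L+1)}\Pi$. For the others, note that the first entry time into $\Pi$ is $0$ on $\Pi$, is $L+1$ on $S$, is $L+1-d$ on $T^dS$, and is $1$ at the point $1/2$.

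Decrease $\eta$ so that, for all representatives $o,o'$, all $k\in\mathbb Z$ and $1\le d\le L$,
$$|2^do-k-o'|<(2^d+1)\eta\quad\Longrightarrow\quad2^do-k=o'. \tag{7}$$

*Step 2: sorting the components.* The backward orbits form a compact subset of $\mathbb T^{\mathbb N}$. By Lemma 3(3), each of them meets the open set $\Omega=U\cup\Pi^\eta$. So there are $N$ and $\delta>0$ such that every backward orbit has a term $x_n$, with $n\le N$, at distance more than $\delta$ from $\mathbb T\setminus\Omega$.

Attach to each component a compact interval $I$ containing its support. After a split, attach $I/2$ and $(I+1)/2$ to the two new components.

First split all components repeatedly, until every interval is shorter than $\delta$ and, for each $o$, at least two intervals lie within $\eta$ of $o$ modulo 1. This is possible because the descendants of one interval are equally spaced on $\mathbb T$.

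Next, keep splitting any component whose interval is not contained in $\Omega$ modulo 1. The midpoints along a line of descent begin a backward orbit, so this stops after at most $N$ generations. Every interval now lies, modulo 1, either in $U$ or within $\eta$ of one point of $\Pi$.

*Step 3: moving along a cycle.* A point $y\in\Pi$ has one preimage $y'\in\Pi$ and one preimage $y''\notin\Pi$. Splitting a component within $\eta$ of $y$ gives one component within $\eta$ of $y'$ and one within $\eta$ of $y''$. Split the second through $L$ further generations. All its descendants then lie in $S^\eta$, and we set them aside.

In this way, we move every component near $\Pi$ to the representative $o$ of its cycle. We then translate it into $I_o=(o-\eta,o+\eta)$.

Let $p$ be the least period of $o$, and define
$$Dg(x)=2^{p/2}g\big(o+2^p(x-o)\big).$$
This is $g_{pk}$ with $k=(2^p-1)o\in\mathbb Z$. Moving a component $g$ once around the cycle and translating it back into $I_o$ replaces it by $Dg$. The only other effect is to create components in $S^\eta$.

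*Step 4: cancellation on a cycle.* Let $g_1,\dots,g_q$ be the components in $I_o$. By Step 2, $q\ge2$. Let $\mathcal H$ be the completion, under $a$, of the real compactly supported functions in $H^m$. The operator $w=2^{-mp}D$ is orthogonal on $\mathcal H$.

Suppose that $g_1$ belonged to the closed span of $\{w^dg_1:d\ge1\}$. Applying powers of $w$, we would find it in the closed span of $\{w^dg_1:d\ge e\}$ for every $e\ge 1$. Then $g_1^{(m)}$ would vanish outside $|x-o|\le2^{-ep}\eta$ for every $e$, which is impossible.

So Lemma 4 applies with $\rho=2^{mp}$. Its moves are realized by (O2) and Step 3, and they keep the supports in $I_o$. After carrying them out for every cycle, we have
$$a(g_i,D^dg_{i'})=0\qquad(1\le d\le L) \tag{8}$$
for the components in each $I_o$.

*Step 5: different levels.* Every component is now supported in an interval that lies in $U$ modulo 1, in $S^\eta$ modulo 1, or in some $I_o$.

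Suppose that $a(f,g_{dk})\ne0$ for two components $f,g$ and some $1\le d\le L$. Then some $x\in\operatorname{supp}f$ has $2^dx-k\in\operatorname{supp}g$. By Lemma 3(1) and (6), $f$ lies in some $I_o$ and $g$ lies in some $I_{o'}$.

By (7), $2^do-k=o'$. Hence $o=o'$, the period $p$ divides $d$, and $g_{dk}=D^{d/p}g$. This contradicts (8). So (2) holds for $1\le d\le L$. By bilinearity, (O1) and (O2) preserve this property.

*Step 6: one level.* None of the supporting intervals meets $1/2+\mathbb Z$. We can therefore translate every component into $(-1/2,1/2)$, and then (2) holds for $d=0$ and $k\ne0$. Finally, use (O2) to diagonalize the real symmetric matrix $(a(\psi_i,\psi_{i'}))_{i,i'}$. This gives the remaining cases of (2). □

By Lemma 2, the new multiwavelet inherits the smoothness and the vanishing moments of the old one. It is piecewise polynomial if the old one is. The approximation error does not increase, since $\|f-\widetilde P_jf\|_2\le\|f-P_jf\|_2$. Combining Theorems 1 and 2 gives the statistical conclusion.

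**Corollary.** *Let $\beta$ be a positive integer, and let $L,s\ge0$ be integers. There is an orthonormal multiwavelet in $C^s\cap H^\beta$, supported in $[-1/2,1/2]$ and depending only on $\beta,L,s$, with the following property. Assume (C2) and (C3), and let $j\to\infty$ with $2^j/n\to0$. Then every fixed finite family of the variables*
$$\frac{|\kappa|\sqrt n\,\big(\widehat d_{i,\,j+d,\,2^dk_j+k}-E\widehat d_{i,\,j+d,\,2^dk_j+k}\big)}{2^{(j+d)\beta}\sqrt{f_Y(x_0)\,a(\psi_i,\psi_i)}},\qquad 1\le i\le r,\ \ 0\le d\le L,\ \ k\in\mathbb Z,$$
*converges in law to independent standard normal variables.*

The next theorem shows that three restrictions in this result are needed: to detail coefficients, to finitely many levels, and to multiplicity greater than one. Parts (ii) and (iii) are versions, for any multiplicity, of the familiar obstruction that leads to nonorthogonal bases in [6, 7].

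**Theorem 3.** *Let $\beta>0$, and let $(\Phi,\Psi)$ satisfy (C1). Then:*

- *(i) the functions $\phi_{i0k}$ are not mutually $a$-orthogonal;*
- *(ii) $a(\phi_i,\psi_{i'0k})\ne0$ for some $i,i',k$;*
- *(iii) there is an $L$ for which $\Psi$ is not $L$-white;*
- *(iv) if $r=1$, then $\Psi$ is not even $0$-white.*

*Proof.* For noninteger $\beta$, all four parts follow from Lemma 1. Let $\beta=m$ be an integer. We use the fact that an integrable function is zero if its Fourier transform vanishes at all dyadic rationals.

(i) Otherwise, there is $c>0$ with $a(g,g)\ge c\|g\|_2^2$ for every compactly supported $g\in V_0$. This fails for $g=\phi_{1,-j,0}$ when $j$ is large.

(ii) Suppose that all these numbers vanish. By scaling and nestedness, $a(\phi_i,\psi_{i'jk})=0$ for all $j\ge0$. Define the finite sums
$$u_i=\sum_{i',k}a(\phi_i,\phi_{i'0k})\,\phi_{i'0k}.$$
For dyadic $x$, the function $g=\phi_1(\cdot-x)$ is a finite combination of the $\phi_{i'0k}$ and the $\psi_{i'jk}$ with $j\ge0$. Hence $a(\phi_i,g)=\langle u_i,g\rangle$. It follows that
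$$\big(\omega^{2m}\phi_i^{FT}-u_i^{FT}\big)\overline{\phi_1^{FT}}=0 .$$
Since $\phi_1^{FT}$ has only isolated zeros, $\omega^{2m}\Phi^{FT}(\omega)=M(\omega)\Phi^{FT}(\omega)$, where $M$ is a matrix of trigonometric polynomials. As $M$ is bounded on $\mathbb R$, the vector $\Phi^{FT}(\omega)$ vanishes for large $|\omega|$. This is impossible, because $\Phi$ has compact support.

(iii) Suppose that all the $\psi_{ijk}$ are mutually $a$-orthogonal. Put $c=a(\psi_1,\psi_1)$ and $g=\psi_1(\cdot-x)$ with $x$ dyadic. For $j\ge0$, the function $g-P_{-j}g$ is a finite combination of wavelets of levels at least $-j$. Therefore
$$a(\psi_1,g)=c\langle\psi_1,g\rangle+a(\psi_1,P_{-j}g).$$
Now $P_{-j}g$ is a combination of boundedly many $\phi_{i,-j,k}$ with coefficients at most 1 in absolute value. So the last term is $O(2^{-jm})$. Letting $j\to\infty$ gives $(\omega^{2m}-c)|\psi_1^{FT}|^2=0$, a contradiction.

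(iv) Write $\phi=\sum_lh_l\phi_{1l}$ and $\psi=\sum_lh'_l\phi_{1l}$, and put $b_k=a(\phi,\phi_{0k})$. Only finitely many $b_k$ are nonzero. Since $V_1=V_0\oplus W_0$,
$$\sum_s\big(h_{l-2s}h_{l+e-2s}+h'_{l-2s}h'_{l+e-2s}\big)=\delta_{e0}.$$
Adding the cases $l=0$ and $l=1$ gives $\sum_l(h_lh_{l+e}+h'_lh'_{l+e})=2\delta_{e0}$. Consequently,
$$b_k+a(\psi,\psi_{0k})=4^m\sum_eb_{2k+e}\sum_l\big(h_lh_{l+e}+h'_lh'_{l+e}\big)=2\cdot4^m\,b_{2k}. \tag{9}$$
If $\psi$ were $0$-white, then $b_k=2\cdot4^mb_{2k}$ for $k\ne0$. Iterating gives $b_k=0$ for all $k\ne0$, contrary to (i). □

Two questions are not settled here. We do not determine the least multiplicity in Theorem 2. For integer $\beta$, we also do not decide whether scaling coefficients belonging to different components can be uncorrelated, which is weaker than the property excluded in (i).

## 4. Numerical Example

In this section, we carry out the construction for $L=0$, where Lemmas 3 and 4 are not needed.

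Let $\varepsilon$ be standard exponential. Then $\beta=1$, $|\kappa|=1$ and $\mathcal Kg=g-g'$. Let $\psi$ be the Daubechies wavelet with three vanishing moments, translated to have support $[0,5]$. It satisfies (C1).

The numbers $b_k$ are obtained from the refinement equation as in [14], and (9) gives $a(\psi,\psi_{0k})=8b_{2k}-b_k$. Table 1 lists the resulting limiting correlations.

**Table 1.** Limiting correlations within one level for the scalar wavelet.

| Lag $k$ | $b_k$ | $a(\psi,\psi_{0k})$ | Correlation |
|---|---|---|---|
| 0 | $295/56$ | $295/8$ | $1$ |
| 1 | $-356/105$ | $52/5$ | $0.2820$ |
| 2 | $92/105$ | $-193/210$ | $-0.0249$ |
| 3 | $-4/35$ | $4/35$ | $0.0031$ |
| 4 | $-3/560$ | $3/560$ | $0.0001$ |

Split $\psi$ through three generations and translate, obtaining $\psi_{3k}$ for $-4\le k\le3$. The four functions with $0\le k\le3$ have $1/2$ inside their supporting intervals. Split these once more and translate again. The result is the multiwavelet of multiplicity 12 with components
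$$\psi_{3k}\ \ (-4\le k\le-1),\qquad\psi_{4k}\ \ (0\le k\le3),\qquad\psi_{4k}\ \ (-8\le k\le-5).$$
Since $\psi_{jk}$ is supported in $2^{-j}[k,k+5]$, all twelve are supported in $[-1/2,1/2]$.

Multiply this vector by an orthogonal matrix that diagonalizes the $12\times12$ Gram matrix of its derivatives. The new multiwavelet is $0$-white. The scalar wavelet has limiting correlation $0.282$ between neighboring coefficients, whereas every limiting correlation between distinct coefficients of one level is now exactly zero. Since $\mathcal K$ is local, coefficients of the same level with different translation indices are also computed from disjoint sets of observations, almost surely.
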